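\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tran}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\lambda^\star}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Pivot Based Proof of Linear-Time Coordination for Systems of
Systems with Affine Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsystems that share a few resources can be coordinated by minimizing a
sum of scalar convex piecewise quadratic functions under a few linear
constraints. Novoselnik, Spudi\'c and Baoti\'c showed that this takes
linear time when the number of constraints is fixed. Their proof, like
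the earlier work of Megiddo and Tamir, relies on Megiddo's
multidimensional search.

This paper gives a short, self-contained proof. The median of the
classical breakpoint search is replaced by one affine function that is an
approximate median at every point. Comparisons with this pivot involve
one variable fewer, so an induction completes the search. The algorithm
is deterministic and exact, and it needs neither strict convexity nor any
nondegeneracy assumption. The only algorithmic result quoted is
linear-time median selection.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ower} grids, heating networks and production sites are
made of many locally controlled units that must jointly respect a few
balance equations. Model predictive control (MPC) of such a system of
systems calls for a large optimization problem to be solved in every
sampling period. It therefore matters how the on-line effort grows with
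the number of units.

Novoselnik, Spudi\'c and Baoti\'c \cite{NSB} solve the local MPC problems
off-line by parametric programming \cite{Bemporad}. If each unit has one
scalar coordination parameter, the remaining on-line task is a continuous
quadratic knapsack problem with $n$ variables and $m$ coupling
constraints. Their main result \cite[Prop.~2]{NSB} is that, for fixed
$m$, it is solved in $\OO(n)$ time.

For $m=1$ this bound comes from breakpoint searching
\cite{Brucker,Kiwiel}. For fixed $m>1$ the closest earlier work is that
of Megiddo and Tamir \cite{MT} on separable convex quadratic programs;
linear objectives were treated by Zemel \cite{Zemel}. Both \cite{MT} and
\cite{NSB} locate an optimal multiplier relative to a constant fraction
of a family of hyperplanes, discard these, and repeat. Both take the
location step, which is the hard part, from the multidimensional search
of Megiddo \cite{Megiddo}, later refined by Dyer \cite{Dyer} and Clarkson
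\cite{Clarkson}.

That search pairs the hyperplanes, changes coordinates, and derives two
auxiliary hyperplanes from each pair. It searches the first auxiliary
family, then the corresponding part of the second, and decodes the two
answers pair by pair. Cuttings \cite{Chazelle} are an alternative, but
their deterministic construction is more involved. Degenerate data need
further work. For $m>1$ the argument in \cite{NSB} is written for
strictly convex costs, and it ends by inverting a Hessian that may be
singular.

The present proof keeps the outer loop of these works and their idea of
testing a hyperplane by solving the problem restricted to it. It
simplifies the rest in two ways.
\begin{itemize}
\item The search becomes a comparison with a single pivot, as in the case
$m=1$. The pivot comes from an averaging loop that asks no queries and
whose pairs are forgotten at once. The search changes no coordinates, and
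its only rule of inference is that two numbers of the same sign have a
sum of that sign.
\item One perturbation turns every instance into an equation with a
unique root. It deals at once with affine pieces, dependent constraints,
nonunique multipliers, recovery of the primal solution and infeasibility.
A hyperplane test then returns the sign of one residual, with no
subgradient analysis.
\end{itemize}

The ingredients have known sources. The pivot is the approximate Tverberg
point of Mulzer and Werner \cite[Sec.~2.2]{MW}, computed for coefficient
vectors, and pairing across a median already occurs in \cite{Megiddo}.
Inferring signs from comparisons is also the theme of Kane, Lovett and
Moran \cite{KLM}. Regularization \cite{MM} and symbolic perturbation
\cite{EM} are standard. The statement of Lemma~\ref{lem:search} is
Megiddo's. Its derivation from a Tverberg point is, to my knowledge, new.

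Section~\ref{sec:setup} states the problem, and Section~\ref{sec:method}
converts it into an equation. Section~\ref{sec:algorithm} solves the
equation and proves the main result, Theorem~\ref{th:main}. A small
example and conclusions follow in Sections~\ref{sec:example}
and~\ref{sec:conclusion}.

\section{Problem Setup}
\label{sec:setup}

The coordination problem of \cite{NSB} is
\begin{equation}
\label{eq:coord}
\begin{aligned}
\min_{\Theta}\quad & \textstyle\sum_{i=1}^M \widetilde J_i(\Theta_i)\\
\text{s.t.}\quad & \Theta_i\in\mathcal I_i,\quad i=1,\dots,M,\\
& \textstyle\sum_{i=1}^M a_{i,j}\Theta_i=b_j,\quad j=1,\dots,m.
\end{aligned}
\end{equation}
Here $\widetilde J_i$ is a continuous convex function on a compact
interval $\mathcal I_i$, given by its $N_i$ consecutive pieces, each a
polynomial of degree at most two. The input size is $n=\sum_i N_i$.
Coupling inequalities are covered by slack variables of zero cost, with
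upper bounds computed from the intervals $\mathcal I_i$.

Giving each piece its own variable (see the Appendix) reduces
\eqref{eq:coord}, in linear time, to
\begin{equation}
\label{eq:qp}
\begin{aligned}
\min_{x\in\RR^n}\quad & f(x):=\textstyle\sum_{i=1}^n
 \left(\frac12 d_ix_i^2-a_ix_i\right)\\
\text{s.t.}\quad & l\le x\le u,\quad Bx=c,
\end{aligned}
\end{equation}
where $d_i\ge0$, $l_i\le u_i$ and
$B=[B_1,\dots,B_n]\in\RR^{m\times n}$. Nothing else is assumed about the
data.

Time means the worst-case number of arithmetic operations and comparisons
on real numbers. Implied constants may depend on $m$. We use the fact
that the element of any given rank among $N$ numbers can be found
deterministically in $\OO(N)$ time, by comparisons alone \cite{BFPRT}.

\section{Solution Method}
\label{sec:method}

For a symmetric positive definite $H\in\RR^{m\times m}$ and positive
$d_1,\dots,d_n$, consider the equation
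\begin{subequations}
\label{eq:root}
\begin{align}
G(\lambda)&:=H\lambda+c-\textstyle\sum_{i=1}^n B_i\,x_i(\lambda)=0,\\
x_i(\lambda)&:=\med\{l_i,\ (a_i-B_i\tran\lambda)/d_i,\ u_i\}.
\label{eq:clip}
\end{align}
\end{subequations}
We say that it has $m$ unknowns and $n$ terms. Each $-x_i$ is a
continuous nondecreasing function of $B_i\tran\lambda$, so $G$ is the
gradient of a strongly convex function. Hence $G$ has a unique root
$\ls$, and
\begin{equation}
\label{eq:monotone}
(\lambda-\ls)\tran G(\lambda)>0\quad\text{for all }\lambda\ne\ls .
\end{equation}

\begin{lemma}
\label{lem:limit}
Given \eqref{eq:qp} and $\eps>0$, form \eqref{eq:root} with $H=\eps I$
and with every zero $d_i$ replaced by $\eps$. Put $x^\eps:=x(\ls)$. If
\eqref{eq:qp} is feasible, then every limit point of $x^\eps$ as
$\eps\downarrow0$ is an optimizer.
\end{lemma}

\begin{proof}
Let $d_i^\eps$ be the modified coefficients and $f_\eps$ the modified
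cost. The equation says that $\ls=(Bx^\eps-c)/\eps$. So the $i$-th
partial derivative at $x^\eps$ of the convex function
$f_\eps(x)+\|Bx-c\|^2/(2\eps)$ is $d_i^\eps x_i^\eps-a_i+B_i\tran\ls$. By
\eqref{eq:clip}, it is positive only if $x_i^\eps=l_i$ and negative only
if $x_i^\eps=u_i$. Thus $x^\eps$ minimizes this function on the box
$[l,u]$. For every feasible $y$ it follows that
\[
f(x^\eps)+\tfrac1{2\eps}\|Bx^\eps-c\|^2\le f(y)+\tfrac\eps2\|y\|^2 .
\]
Since $f$ is bounded on the box, $Bx^\eps\to c$ and
$\limsup f(x^\eps)\le f(y)$.
\end{proof}

It remains to solve \eqref{eq:root} in linear time and to take the limit
exactly.

\section{Efficient Coordination Algorithm}
\label{sec:algorithm}

\subsection{Elimination of terms}
\label{sec:elimination}

For $i=1,\dots,n$, define the affine functions
\begin{equation}
\label{eq:tests}
\begin{aligned}
h_i(\lambda)&:=B_i\tran\lambda-a_i+d_il_i,\\
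h_{n+i}(\lambda)&:=B_i\tran\lambda-a_i+d_iu_i .
\end{aligned}
\end{equation}
The \emph{sign} of an affine function will mean its sign at $\ls$, which
is $-1$, $0$ or $1$.

Once the signs of $h_i$ and $h_{n+i}$ are known, we know which of the
three expressions in \eqref{eq:clip} gives $x_i(\ls)$. Substitute that
expression for $x_i(\lambda)$ and absorb the term into $H\lambda+c$. This
adds either $0$ or $B_iB_i\tran/d_i$ to $H$. The result is an equation of
the form \eqref{eq:root} with one term fewer. It is still satisfied by
$\ls$, which is therefore its unique root.

\subsection{Single coupling constraint}

For $m=1$, a nonconstant function \eqref{eq:tests} can be scaled to
$h=\lambda-\tau_h$. Let $\tau$ be the median of the breakpoints $\tau_h$,
and let $p=\lambda-\tau$. By \eqref{eq:monotone}, the value $G(\tau)$
reveals the sign of $p$. In the identity
\begin{equation}
\label{eq:split}
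h=p+(h-p)
\end{equation}
the second summand is a known constant. For at least half of the
functions the two summands do not have opposite signs, and the sign of
$h$ follows. This is breakpoint searching \cite{Brucker,Kiwiel}. We now
use \eqref{eq:split} in the same way for every $m$.

\subsection{Multiple coupling constraints}

Call a function \emph{$k$-monic} if it is $\lambda_k$ plus an affine
function of $\lambda_1,\dots,\lambda_{k-1}$. Lists of functions may
contain repetitions.

\begin{lemma}[Pivot, cf.\ \cite{MW}]
\label{lem:pivot}
From a list of $N\ge1$ $k$-monic functions one can compute, in $\OO(N)$
time, a $k$-monic $p$ with the following property. At every point, at
least $N/2^k$ members of the list are $\ge p$, and at least $N/2^k$ are
$\le p$.
\end{lemma}

\begin{proof}
Treat the $k$ free coefficients in turn, the constant one last. Find a
median $s$ of the current coefficient over the current list, and match
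the lower half of the list with the upper half. If the length is odd,
keep the median member unmatched. Replace each matched pair by a convex
combination whose coefficient is $s$. This halves the length, rounding
up, and coefficients that were already common to all members remain so.

After $k$ rounds there are at least $N/2^k$ functions, all equal to one
$k$-monic $p$. They are convex combinations of disjoint parts of the
original list. At any point, each part has a member $\ge p$ and a member
$\le p$.
\end{proof}

A \emph{query} asks for the sign of one $k$-monic function, $k\le m$.

\begin{lemma}[Search]
\label{lem:search}
Fix $k\in\{0,\dots,m\}$ and $\delta\in(0,1)$. Given $N$ affine functions
of $\lambda_1,\dots,\lambda_k$, one can find the signs of all but at most
$\delta N$ of them with $\OO(1)$ queries and $\OO(N)$ further time.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $\delta$ at once. For $k=0$ the
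functions are constants. For $k\ge1$, the functions without $\lambda_k$
are covered by the induction hypothesis. The others may be scaled to be
$k$-monic, the sign of each scale factor being recorded. So assume that
all $N$ functions are $k$-monic.

Query their pivot $p$. Suppose that $p(\ls)\ge0$, the other case being
symmetric. By Lemma~\ref{lem:pivot}, at least $N/2^k$ of the differences
$h-p$ are nonnegative at $\ls$. The differences do not involve
$\lambda_k$, so by induction we find the signs of all but at most
$N/2^{k+1}$ of them. We have then identified at least $N/2^{k+1}$
nonnegative differences. For each of these, \eqref{eq:split} gives the
sign of $h$.

Repeat this pass on the functions that remain undecided. After
$\lceil2^{k+1}\ln(1/\delta)\rceil$ passes, at most $\delta N$ are left.
\end{proof}

\begin{lemma}[Oracle]
\label{lem:oracle}
A query can be answered by solving one equation of the form
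\eqref{eq:root} with $m-1$ unknowns and $n$ terms, and spending
$\OO(n+1)$ further time.
\end{lemma}

\begin{proof}
Let $p(\lambda)=\pi_0+\pi\tran\lambda$ be $k$-monic. Eliminating
$\lambda_k$ parametrizes the hyperplane $p=0$ as $w+Z\mu$, where
$\mu\in\RR^{m-1}$, $w=-\pi_0e_k$, and the columns of $Z$ form a basis of
$\pi^\perp$. The equation $Z\tran G(w+Z\mu)=0$ has the form
\eqref{eq:root}, with $H,c,B,a$ replaced by
\begin{equation}
\label{eq:restrict}
Z\tran HZ,\quad Z\tran(Hw+c),\quad Z\tran B,\quad a-B\tran w .
\end{equation}
Its root gives a point $z$ with $p(z)=0$ and $G(z)=t\pi$, where
$t=G_k(z)$. If $t=0$, then $z=\ls$ and $p(\ls)=0$. Otherwise
\eqref{eq:monotone} yields
\[
0<(z-\ls)\tran G(z)=-t\,p(\ls).
\]
In both cases the sign of $p$ is $-\sign G_k(z)$.
\end{proof}

Algorithm~\ref{alg:root} puts these steps together.

\begin{algorithm}[ht]
\caption{Pivot searching algorithm for \eqref{eq:root}}
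\label{alg:root}
\begin{algorithmic}[1]
\State If $m=0$, return the empty vector.
\While{the equation has $n\ge1$ terms}
\State Apply Lemma~\ref{lem:search} to \eqref{eq:tests} with $k=m$ and
$\delta=1/4$, answering queries recursively by Lemma~\ref{lem:oracle}.
\State Eliminate every term whose two signs are known.
\EndWhile
\State Return $\ls=-H^{-1}c$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:root}
For fixed $m$, Algorithm~\ref{alg:root} finds the root of \eqref{eq:root}
in $\OO(n+1)$ time.
\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Eliminations
preserve the root, so the output is correct. An iteration that starts
with $n'$ terms makes $\OO(1)$ queries, and by induction it costs
$\OO(n')$. It leaves at most $2n'/4$ signs unknown, and hence at most
$n'/2$ terms. The costs are thus bounded by a geometric series.
\end{proof}

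\subsection{Exact solution of the coordination problem}

\begin{theorem}
\label{th:main}
For every fixed $m$, there is a deterministic algorithm that, in $\OO(n)$
time, computes an exact optimizer of \eqref{eq:qp} or reports that the
problem is infeasible. The same holds for \eqref{eq:coord}.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:root} on the equation of Lemma~\ref{lem:limit},
keeping $\eps$ as a symbol, and then evaluate $x(\ls)$. All numbers are
rational functions of $\eps$. Decide each comparison as it comes out for
all small $\eps>0$, that is, from the lowest nonzero coefficients.

Each operation still costs $\OO(1)$, because the degrees in $\eps$ are
bounded in terms of $m$. Indeed, the following holds in every recursive
call:
\begin{itemize}
\item $B$, $l$, $u$ are free of $\eps$, and each $d_i$ is free of $\eps$
or equal to $\eps$;
\item $a$, $\eps H$, $\eps c$ are polynomial in $\eps$, of degrees at
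most $1$, $2$, $3$, respectively.
\end{itemize}
This is true initially, and eliminations preserve it. When it holds, the
functions \eqref{eq:tests} have linear parts free of $\eps$ and constant
terms affine in $\eps$. So do all pivots and differences, since scale
factors and convex weights are computed from linear parts alone. (The
last round of Lemma~\ref{lem:pivot} needs only its median.) Hence $Z$ is
free of $\eps$ and $w$ is affine in $\eps$, and \eqref{eq:restrict} also
preserves the two properties. The only other numbers come from a root
$-H^{-1}c$ and from evaluating $x_i$ and $G$ at the resulting point. They
have numerators of bounded degree over the common denominator
$\eps\det(\eps H)$, where $H$ is the matrix just inverted.

Any finite number of symbolic steps agree with the ordinary run for all
sufficiently small $\eps>0$. By Proposition~\ref{prop:root}, the symbolic
run therefore ends after $\OO(n)$ steps, with rational functions that
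equal $x^\eps$ for all small $\eps>0$. Since $x^\eps\in[l,u]$, they have
a limit $x^0\in[l,u]$, which is read off from their lowest coefficients.
By Lemma~\ref{lem:limit}, $x^0$ is an optimizer if $Bx^0=c$, and
\eqref{eq:qp} is infeasible otherwise. The Appendix transfers the result
to \eqref{eq:coord}.
\end{proof}

\begin{remark}
Only values $\delta\ge2^{-m-1}$ occur, so each level of
Lemma~\ref{lem:search} multiplies the work by $2^{\OO(m)}$. An iteration
thus makes $2^{\OO(m^2)}$ queries, and the total time is
$2^{\OO(m^3)}n$. For comparison, the constant for linear programming is
doubly exponential in \cite{Megiddo} and $2^{\OO(m^2)}$ in the
refinements \cite{Dyer,Clarkson}. No gain in practical speed is claimed.
\end{remark}

\section{Illustrative Example}
\label{sec:example}

One pass of the search can be followed by hand. In \eqref{eq:root}, take
$H=I$, $d_i=1$, $a_i=0$, $[l_i,u_i]=[0,2]$, and
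\[
B=\begin{bmatrix}-1&0&1\\1&1&1\end{bmatrix},\qquad
c=\begin{bmatrix}-4\\3\end{bmatrix}.
\]
Then $h_1,h_2,h_3$ are $\lambda_2-\lambda_1$, $\lambda_2$,
$\lambda_2+\lambda_1$, and $h_{3+i}=h_i+2$. Averaging the pairs
$(h_1,h_3)$, $(h_2,h_5)$, $(h_4,h_6)$ gives $\lambda_2$, $\lambda_2+1$,
$\lambda_2+2$, so the pivot is $p=\lambda_2+1$. The oracle finds
$z=(2,-1)$ and $G_2(z)=-1$. Hence $p$ is positive.

The differences $h_j-p$ depend on $\lambda_1$ alone. A query of
$\lambda_1-1$ gives $z=(1,-2/3)$ and $G_1(z)=-4/3$, so $\ls_1>1$. The
differences $h_3-p=\lambda_1-1$, $h_5-p=1$ and $h_6-p=\lambda_1+1$ are
therefore positive, and so are $h_3$, $h_5$ and $h_6$. This agrees with
the root $\ls=(2,-1/2)$.

\section{Conclusion}
\label{sec:conclusion}

Linear-time coordination under a fixed number of coupling constraints
follows from the same argument as breakpoint searching. Repeated
averaging supplies a pivot, subtracting the pivot removes a variable, and
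one residual tells on which side of the pivot the solution lies. A single
perturbation extends the argument to all convex instances.

\section*{Appendix}

The reduction of \eqref{eq:coord} to \eqref{eq:qp} is the classical
splitting of separable programming, used in \cite[Thm.~2]{NSB}. It
follows from one inequality.

\begin{lemma}
\label{lem:pieces}
Let $\varphi$ be convex on $[I_0,I_N]$, where $I_0\le\dots\le I_N$. For
$y_r\in[I_{r-1},I_r]$, put $\Theta=I_0+\sum_{r=1}^N(y_r-I_{r-1})$. Then
$\Theta\in[I_0,I_N]$ and
\begin{equation}
\label{eq:pieces}
\varphi(\Theta)\le\varphi(I_0)+\textstyle\sum_{r=1}^N
[\varphi(y_r)-\varphi(I_{r-1})].
\end{equation}
Every $\Theta\in[I_0,I_N]$ is obtained, with equality in
\eqref{eq:pieces}, from $y_r=\med\{I_{r-1},\Theta,I_r\}$.
\end{lemma}

\begin{proof}
Let $s_r=I_0+\sum_{j\le r}(y_j-I_{j-1})$, so that $I_0\le s_r\le I_r$.
The intervals $[s_{r-1},s_r]$ and $[I_{r-1},y_r]$ have equal length, and
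the first starts no later than the second. Convexity gives
$\varphi(s_r)-\varphi(s_{r-1})\le\varphi(y_r)-\varphi(I_{r-1})$, and
summing over $r$ gives \eqref{eq:pieces}. For the stated choice of $y_r$,
both sums in the lemma telescope.
\end{proof}

In \eqref{eq:coord}, substitute this expression for each $\Theta_i$,
using the breakpoints of $\widetilde J_i$, and replace its cost by the
right-hand side of \eqref{eq:pieces}. Up to an additive constant, the
result is a problem \eqref{eq:qp} with $n$ variables. By
Lemma~\ref{lem:pieces}, a feasible point of either problem yields, in
$\OO(n)$ time, a feasible point of the other of no greater cost. So the
two problems are feasible together, and optimizers map to optimizers.

\begin{remark}
The ordering assertions of \cite[Thm.~2]{NSB} are not needed above, but
they also follow. Suppose that the breakpoints are distinct and that
$\varphi$ is not affine near any interior one. At an optimizer, all the
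summed inequalities are equalities. If $y_r>I_{r-1}>s_{r-1}$, equality
would make $\varphi$ affine on $[s_{r-1},y_r]$, a contradiction. Hence
$y_r>I_{r-1}$ forces $y_j=I_j$ for all $j<r$. Consequently, $y_j=I_{j-1}$
forces $y_r=I_{r-1}$ for all $r>j$.
\end{remark}

\end{document}
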